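\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\st}{s.t.}

\title{A Simultaneous Shapley-Folkman Lemma and\\ Its Application to Duality Gaps with Many Constraints}
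\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a Shapley-Folkman lemma in which one random choice of summands in $\RR^m$ serves all linear images at once: an image of rank $r$ needs on average at most $2\sqrt{rm}$ exceptional summands. We apply the method to separable nonconvex problems with $m$ linear constraints whose blocks of variables are divided into groups. Let $r_l$ be the rank of the constraint columns of the $l$th group, taken over all blocks. For lower semi-continuous objectives on products of compact convex sets, with oscillation at most $w_l$ in the $l$th group, the duality gap of a feasible problem is at most $2\sum_lw_l\sqrt{r_lm}$. For packing constraints and objectives that are smooth relative to the logarithm, with constants $w_l$, under rescaling of the groups, the gap is at most $\sum_lw_lr_l$, whatever the numbers of blocks and constraints. Both estimates are optimal in the worst case up to constant factors. We give applications to single-path routing under changing traffic and to spectrum management with general power constraints.
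\end{abstract}

\section{Introduction}

A sum of many sets is nearly convex. The precise form of this principle, published by Starr in his study of nonconvex markets \cite{Starr1969}, is the Shapley-Folkman lemma.

\begin{theorem}\label{thm:sf}
If $S_1,\dots,S_n\subseteq\RR^m$ and $z\in\conv\sum_iS_i$, then $z=\sum_iz^i$ for some points $z^i\in\conv S_i$, at most $m$ of which lie outside their sets $S_i$.
\end{theorem}

\begin{remark}
Superscripts label vectors, inequalities between vectors are componentwise, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. Every random variable in this paper has finitely many \emph{possible values}, each taken with positive probability.
\end{remark}

In optimization, the lemma is mostly applied to the problem
\begin{equation}\label{eq:primal}
p=\inf\left\{\sum_{i=1}^nf_i(x^i)\ \middle|\ \sum_{i=1}^nA_ix^i\leq b\right\},
\end{equation}
where $b\in\RR^m$ and each $f_i$ is a proper function of its own \emph{block} of variables $x^i$. The Lagrange dual has the value
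\[
d=\sup_{y\geq0}\left\{\sum_{i=1}^n\inf_{x^i}\left(f_i(x^i)+y^TA_ix^i\right)-y^Tb\right\}\leq p.
\]
Let $\rho^k(f)$ be the supremum of $f(\sum_j\alpha_jx^j)-\sum_j\alpha_jf(x^j)$ over convex combinations of $k$ points of $\dom f$, and let $\rho(f)=\sup_k\rho^k(f)$. For lower semi-continuous functions with bounded domains, Aubin and Ekeland \cite{AE1976} proved that $p-d\leq(m+1)\max_i\rho(f_i)$. Udell and Boyd \cite{UB2016} replaced the right side by the sum of the $m$ largest $\rho(f_i)$. Bi and Tang \cite{BT2016} refined Theorem~\ref{thm:sf} and obtained
\begin{equation}\label{eq:bt}
p-d\leq\max\left\{\sum_{i=1}^n\rho^{k_i}(f_i)\ \middle|\ k_i\in\ZZ,\ k_i\geq1,\ \sum_{i=1}^n(k_i-1)\leq m\right\}.
\end{equation}
Later work has made such bounds constructive \cite{DA2024} and has traded a smaller gap against a perturbation of the constraints \cite{KCA2017}. Random selection of summands, which goes back to Cassels \cite{Cassels1975}, gives gap estimates when the blocks are coupled through a smooth cost \cite{BLOPW2023}. Dey and Xu \cite{DX2026} sharpen the Euclidean error in Theorem~\ref{thm:sf} and show that the gap vanishes as $n\to\infty$ under smoothness and nondegeneracy assumptions.

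The bound \eqref{eq:bt} charges each constraint with the nonconvexity of an entire block. This is wasteful when the blocks are large and a constraint involves only a small part of each. For instance, let $q$ users share $n\geq q$ frequency tones, with one block per tone and one power budget per user. Then $m=q$, and $\rho^2(f_i)$ can be of order $q$, so \eqref{eq:bt} can be of order $q^2$.

To describe such structure, divide every block into $q$ \emph{groups}:
\[
x^i=(x^{i1},\dots,x^{iq}),\qquad A_ix^i=\sum_{l=1}^qA_{il}x^{il},\qquad r_l=\rank\begin{bmatrix}A_{1l}&\cdots&A_{nl}\end{bmatrix}.
\]
We call $r_l$ the \emph{local rank} of group $l$. It is at most the number of constraints that involve this group. The function $f_i$ may couple all groups of its block, so the problem does not split into $q$ smaller ones. Nor can Theorem~\ref{thm:sf} be applied to one group at a time, since different groups would select different points in the same block.

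We show that one selection can serve all groups. Put $\bar n=\min\{m,n\}$. Suppose that \eqref{eq:primal} is feasible, each $f_i$ is lower semi-continuous on a product of compact convex sets, and changing group $l$ changes $f_i$ by at most $w_l$. Then, for arbitrary matrices $A_i$,
\begin{equation}\label{eq:introA}
p-d\leq2\sum_{l=1}^qw_l\sqrt{r_l\bar n}.
\end{equation}
Under the same assumptions, \eqref{eq:bt} can be of order $\bar n\sum_lw_l$. Suppose instead that $A_{il}x^{il}\geq0$ on the domains, $b>0$, $p$ is finite, and each $f_i$ satisfies the logarithmic smoothness condition of Definition~\ref{def:scalable} with constants $w_l$. Then
\begin{equation}\label{eq:introB}
p-d\leq\sum_{l=1}^qw_l\,\bar n\log\left(1+\frac{r_l}{\bar n}\right)\leq\sum_{l=1}^qw_lr_l.
\end{equation}
In the example of $q$ users, with $w_l$ of order one, these bounds have orders $q^{3/2}$ and $q$. Neither perturbs the constraints, and neither depends on the sizes of the entries of $A_i$, on a Slater margin, or on the multipliers. The logarithmic expression in \eqref{eq:introB} is the one found in \cite{BT2016} for single-path routing, with the local rank in place of $m$. The new bounds do not vanish for convex functions, so \eqref{eq:bt} remains preferable when the nonconvexities are small.

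Section~\ref{sec:lemma} proves the simultaneous Shapley-Folkman lemma. Section~\ref{sec:weights} defines the constants $w_l$ and computes them in three examples. Section~\ref{sec:gap} proves sharper forms of \eqref{eq:introA} and \eqref{eq:introB}, together with lower bounds. Section~\ref{sec:applications} treats routing and spectrum management, and Section~\ref{sec:nonlinear} treats nonlinear constraints.

\section{Simultaneous Shapley-Folkman Lemma}\label{sec:lemma}

We first define the number of exceptional summands seen by a linear image.

\begin{definition}
Fix $S_1,\dots,S_n\subseteq\RR^m$ and $z\in\conv\sum_iS_i$. For a selection $x=(x^1,\dots,x^n)$ with $x^i\in S_i$ and a linear map $T$ on $\RR^m$, let $e_T(x)$ be the least number of indices with $z^i\neq Tx^i$, over all decompositions $Tz=\sum_iz^i$ with $z^i\in\conv TS_i$.
\end{definition}

Theorem~\ref{thm:sf} gives a selection with $e_T\leq m$ for every $T$. It also gives, for each $T$, a selection depending on $T$ with $e_T\leq\rank T$. A common random selection achieves twice the geometric mean of these numbers.

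\begin{theorem}\label{thm:simultaneous}
Let $S_1,\dots,S_n\subseteq\RR^m$ and $z\in\conv\sum_iS_i$. There is a random selection $X$ such that
\[
\EE e_T(X)\leq2\sqrt{m\rank T}\quad\text{for every linear map $T$.}
\]
For any maps $T_1,\dots,T_q$, there is a single selection $x$ with $e_{T_l}(x)\leq2\sqrt{m\rank T_l}+\sqrt{m\log q}$ for all $l$.
\end{theorem}

This will follow from the next theorem, on which all our upper bounds rest. It says that an independent sample can be adjusted to match the mean of its sum, at a cost that depends only on the dimension.

\begin{theorem}\label{thm:mixture}
Let $(X^i,\beta_i)$, $i=1,\dots,n$, be independent random pairs, where $\beta_i\geq0$ and all $X^i$ lie in one subspace of $\RR^m$ of dimension $r$. Put $z=\sum_i\EE X^i$. In each of the following cases there are positive random numbers $\lambda_1,\dots,\lambda_n$, determined by the pairs, that have the stated property in every outcome.
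\begin{enumerate}[label=(\alph*)]
\item If every $\beta_i=1$, then $\lambda_i\leq1$ and $z=\sum_i\left(\lambda_iX^i+(1-\lambda_i)Y^i\right)$, where $Y^i$ lies in the convex hull of the possible values of $X^i$.
\item If every $X^i\geq0$, and $X^i$ and $\beta_i$ never vanish together, then $\sum_i\lambda_iX^i\leq z$.
\end{enumerate}
In both cases the numbers $k_i=(\EE\lambda_i^{-1/2})^2$ satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^nk_i+\sum_{i=1}^n\EE\left[\beta_i(\lambda_i-1)\right]\leq n+r.
\end{equation}
\end{theorem}

We will use the numbers $k_i$ through two consequences of Jensen's inequality:
\begin{equation}\label{eq:jensen}
\EE\lambda_i\geq1/k_i,\qquad\EE\log(1/\lambda_i)\leq\log k_i.
\end{equation}

\begin{remark}
The refined lemma of \cite{BT2016} represents $z$ by specially chosen variables $X^i$ with $k_i$ possible values, where $\sum_ik_i\leq n+r$. If these are nonnegative and $\lambda_i$ is the probability of the realized value, then $\sum_i\lambda_iX^i\leq z$ and $(\EE\lambda_i^{-1/2})^2\leq k_i$. Case (b) with $\beta_i=0$ gives the same conclusion, with real $k_i$, for \emph{every} representation of $z$ by nonzero nonnegative variables. This is what allows one representation to be used for many linear images.
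\end{remark}

The numbers $\lambda_i$ will be ratios of integrals over a cone of prices. We first establish \eqref{eq:budget} for such ratios.

\begin{lemma}\label{lem:integral}
Let $\Theta$ be a closed convex cone with nonempty interior in a Euclidean space of dimension $r\geq1$. Let $F_i=\beta_i+g_i$, $i=1,\dots,n$, be independent random functions on $\Theta$, where $\beta_i\geq0$ is a number and $g_i\geq0$ is continuous and positively homogeneous of degree one. Assume that in every outcome $F_i>0$ on the interior of $\Theta$, and that $M=\sum_i\EE g_i$ is positive on $\Theta\setminus\{0\}$. Define
\[
\Phi=e^{-M}\prod_{j=1}^nF_j,\qquad\Phi_i=e^{-M}\prod_{j\neq i}F_j,\qquad Z=\int_\Theta\Phi,\qquad Z_i=\int_\Theta\Phi_i.
\]
Then the numbers $\lambda_i=Z_i/Z$ satisfy \eqref{eq:budget}.
\end{lemma}
\begin{proof}
By homogeneity, $M(\theta)\geq c\norm{\theta}$ for some $c>0$, while each $F_i$ grows at most linearly. Thus $Z$ and $Z_i$ are finite and positive. A change of variables gives
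\[
\int_\Theta e^{-tM}\prod_{j=1}^n(\beta_j+tg_j)=t^{-r}Z,\qquad t>0.
\]
Differentiate at $t=1$, which dominated convergence permits, and use $g_i\Phi_i=\Phi-\beta_i\Phi_i$. After division by $Z$ we get
\[
\sum_i\beta_i\lambda_i+\frac1Z\int_\Theta M\Phi=n+r.
\]
Let $\bar F_i=\EE F_i$ and $U_i=Z^{-1}\int_\Theta\bar F_i\Phi$. Since $M=\sum_i(\bar F_i-\EE\beta_i)$, taking expectations yields
\begin{equation}\label{eq:identity}
\sum_i\EE U_i+\sum_i\EE\left[\beta_i(\lambda_i-1)\right]=n+r.
\end{equation}

It remains to show that $\EE U_i\geq k_i$. The probability density $\pi_i=\Phi_i/Z_i$ does not depend on the realized function $F_i$, and
\[
\int_\Theta F_i\pi_i=\frac1{\lambda_i},\qquad U_i=\lambda_i\int_\Theta\bar F_iF_i\pi_i.
\]
Let $\EE_i$ denote expectation over $F_i$ with the other functions fixed. We apply the Cauchy-Schwarz inequality first to $\EE_i$ and then to $\pi_i$:
\[
\EE_iU_i=\int_\Theta\EE_i[F_i]\,\EE_i[\lambda_iF_i]\,\pi_i
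\geq\int_\Theta\left(\EE_i[\lambda_i^{1/2}F_i]\right)^2\pi_i
\geq\left(\EE_i\left[\lambda_i^{1/2}\int_\Theta F_i\pi_i\right]\right)^2
=\left(\EE_i\lambda_i^{-1/2}\right)^2.
\]
Averaging over the other functions and using the convexity of the square, we obtain $\EE U_i\geq k_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
In each case we apply Lemma~\ref{lem:integral} in a space $V$ of dimension at most $r$, which gives \eqref{eq:budget}. If $V=\{0\}$, all $X^i$ are constant and we take $\lambda_i=1$.

(a) Let $V$ be spanned by the differences of two possible values of the same $X^i$, and let $\Theta=V$. For $\theta\in V$, let $y^i(\theta)$ maximize $\theta^Ty$ over the possible values $y$ of $X^i$, with ties broken in a fixed order. Put
\[
g_i(\theta)=\theta^T\left(y^i(\theta)-X^i\right)\geq0,\qquad\text{so that}\qquad M(\theta)=\theta^T\Big(\sum_iy^i(\theta)-z\Big).
\]
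If $M(\theta)=0$, then every $\theta^TX^i$ is constant, so $\theta$ is orthogonal to $V$ and hence zero. Thus the lemma applies.

The function $\Phi$ is locally Lipschitz, and almost everywhere
\[
\nabla\Phi=\sum_i\Phi_i\,(y^i-X^i)-\Phi\Big(\sum_iy^i-z\Big).
\]
Both $\Phi$ and $\nabla\Phi$ decay exponentially, so $\int_V\nabla\Phi=0$. This equation reads
\[
z=\sum_i\left(\lambda_iX^i+\frac1Z\int_V(\Phi-\Phi_i)\,y^i\right).
\]
Since $F_i\geq1$, the function $(\Phi-\Phi_i)/Z$ is nonnegative, and its integral is $1-\lambda_i$. This is the required decomposition.

(b) Let $V$ be spanned by all possible values of all $X^i$. Let $\Theta$ consist of the $\theta\in V$ whose inner product with each of these values is nonnegative. The projection of $(1,\dots,1)$ onto $V$ has a positive inner product with every nonzero value, so it is an interior point of $\Theta$. Put $g_i(\theta)=\theta^TX^i$. Then $F_i>0$ on the interior of $\Theta$, since $(X^i,\beta_i)\neq0$. Moreover, $M(\theta)=\theta^Tz$ vanishes at $\theta\in\Theta$ only if $\theta$ is orthogonal to $V$. Thus the lemma applies.

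For $u\in\Theta$ and $t\geq0$ we have $\Theta+tu\subseteq\Theta$, so $\int_\Theta\Phi(\theta+tu)\,d\theta\leq Z$, with equality at $t=0$. Taking the right derivative there gives
\[
u^T\Big(\sum_iZ_iX^i-Zz\Big)\leq0\qquad\text{for all }u\in\Theta.
\]
By Farkas' lemma in $V$, the vector $z-\sum_i\lambda_iX^i$ is a nonnegative combination of possible values of the $X^i$. It is therefore nonnegative.
\end{proof}

\begin{remark}
When $\Theta$ is an orthant and the $g_i$ are linear, $Z$ is the McKenna-Mitra integral for a closed queueing network \cite{MM1982}, and the ratios $Z_i/Z$ are its throughputs. Their use as a feasible bandwidth allocation and their asymptotic relation to proportional fairness are known \cite{BP2003,Walton2009}. What we add is the inequality \eqref{eq:budget} for independent random data and the construction for arbitrary sets. If the $X^i$ are identically distributed coordinate vectors and $\beta_i=0$, the resulting bound on $\sum_i\EE\log(1/\lambda_i)$ is, up to replacing $r$ by $r-1$, Paninski's bound on the bias of empirical entropy \cite{Paninski2003}. A tail bound for a related one-parameter quantity is proved in \cite{MRSWW2026}.
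\end{remark}

Case (a) has the following weighted consequences.

\begin{corollary}\label{cor:weighted}
In case (a) of Theorem~\ref{thm:mixture}, let $w\in\RR^n_+$. Then
\begin{equation}\label{eq:logloss}
\EE\sum_iw_i\log(1/\lambda_i)\leq\sqrt r\,\norm{w}.
\end{equation}
There are also random points $z^i$, each in the convex hull of the possible values of $X^i$, such that $z=\sum_iz^i$ in every outcome and
\begin{equation}\label{eq:hamming}
\EE\sum_{i:\,z^i\neq X^i}w_i\leq2\sqrt r\,\norm{w}.
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:budget} and \eqref{eq:jensen}, $\sum_i(k_i+1/k_i-2)\leq r$. Since $e^t+e^{-t}-2\geq t^2$, we get $\sum_i(\log k_i)^2\leq r$. Now \eqref{eq:jensen} and the Cauchy-Schwarz inequality give \eqref{eq:logloss}.

In each outcome, the polytope
\[
\Big\{t\in[0,1]^n\ \Big|\ \sum_it_i(Y^i-X^i)=z-\sum_iX^i\Big\}
\]
contains $(1-\lambda_1,\dots,1-\lambda_n)$. Choose a vertex $t$ minimizing $w^Tt$, and put $z^i=X^i+t_i(Y^i-X^i)$. The indices with $t_i=1$ have total weight at most $\sum_iw_i(1-\lambda_i)\leq\sum_iw_i\log(1/\lambda_i)$. At most $r$ indices have $0<t_i<1$, so their total weight is at most $\sqrt r\norm w$. Together with \eqref{eq:logloss}, this proves \eqref{eq:hamming}.
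\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simultaneous}]
By Theorem~\ref{thm:sf}, $z=\sum_i\EE X^i$ for independent $X^i\in S_i$, at most $m$ of which are nonconstant. Given $T$, apply \eqref{eq:hamming} with unit weights to the images $TX^i$ of the nonconstant ones. This proves the first assertion.

Changing one $x^i$ changes $e_T(x)$ by at most one. By the bounded differences inequality \cite{McDiarmid1989}, $e_T(X)$ exceeds its mean by more than $t$ with probability at most $e^{-2t^2/m}$. For $q\geq2$, take $t=\sqrt{m\log q}$ and use the union bound. For $q=1$, choose an outcome in which $e_{T_1}$ does not exceed its mean.
\end{proof}

\section{Characterization of the Influence of a Group}\label{sec:weights}

To use these results in \eqref{eq:primal}, we must measure how a function $f$ of $x=(x^1,\dots,x^q)$ reacts when its groups are adjusted separately. Each of the three kinds of adjustment in Section~\ref{sec:lemma} leads to one condition. Throughout, $w\in\RR^q_+$.

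\begin{definition}
Let $\dom f=D_1\times\dots\times D_q$. The function $f$ is \emph{$w$-bounded} if changing only $x^l$ within $D_l$ changes $f$ by at most $w_l$, for every $l$. When the sets $D_l$ are convex, $f$ is \emph{$w$-elastic} if
\[
f\left(\lambda_1x^1+(1-\lambda_1)y^1,\dots,\lambda_qx^q+(1-\lambda_q)y^q\right)\leq f(x)+\sum_{l=1}^qw_l\log(1/\lambda_l)
\]
for all $x,y\in\dom f$ and $\lambda\in(0,1]^q$.
\end{definition}

A function that is Lipschitz in each group has both properties, with $w_l$ equal to the Lipschitz constant times the diameter of $D_l$. For the third condition, write $\lambda\circ x=(\lambda_1x^1,\dots,\lambda_qx^q)$.

\begin{definition}\label{def:scalable}
A proper function $f$ is \emph{$w$-scalable} if for every $x\in\dom f$ there is a vector $\beta\in\RR^q_+$ such that
\begin{equation}\label{eq:scalable}
f(\lambda\circ x)\leq f(x)+\sum_{l=1}^q\left(\beta_l(\lambda_l-1)-w_l\log\lambda_l\right)\qquad\text{for all }\lambda\in(0,\infty)^q.
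\end{equation}
\end{definition}

\begin{remark}
For scalar groups on the open orthant, \eqref{eq:scalable} says that $f(x)+\sum_lw_l\log x_l$ is concave and nondecreasing. The concavity is smoothness relative to Burg's entropy in the sense of \cite{BBT2017}. It bounds the curvature of $f$ only from above, and it does not require differentiability.
\end{remark}

The class is closed under discrete choices, such as the choice of a path or a schedule.

\begin{proposition}\label{prop:closure}
A $w$-scalable function is $w'$-scalable for every $w'\geq w$. The minimum of finitely many $w$-scalable functions is $w$-scalable. If $f$ is $w$-scalable, $f'$ is $w'$-scalable and $c,c'>0$, then $cf+c'f'$ is $(cw+c'w')$-scalable whenever it is proper.
\end{proposition}
\begin{proof}
For the first claim, add $\sum_l(w'_l-w_l)(\lambda_l-1-\log\lambda_l)\geq0$ to the right side of \eqref{eq:scalable}. For the second, use the vector $\beta$ of a function attaining the minimum at $x$. For the third, combine the two inequalities.
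\end{proof}

We now compute the weights for the functions used later.

\begin{example}\label{ex:linear}
Let $S\subseteq\{1,\dots,q\}$ have $q/2$ elements. On $[0,1]^q$, with scalar groups, define
\[
f_S(x)=-\max\Big\{\sum_{l\in S}x_l,\ \sum_{l\notin S}x_l\Big\}.
\]
This function is $1$-Lipschitz in each coordinate, so it is bounded and elastic with unit weights. The midpoint of the indicator vectors of $S$ and its complement shows that $\rho^2(f_S)\geq q/4$.
\end{example}

\begin{example}\label{ex:log}
For groups $x^l\in\RR^K_+$, let
\[
f(x)=-\max_{s=1,\dots,K}\sum_{l:\,w_l>0}w_l\log x^l_s.
\]
Then \eqref{eq:scalable} holds with equality for $\beta=0$, so $f$ is $w$-scalable. For $k\leq K$, consider the $k$ points at which all groups equal the $s$th coordinate vector, $s=1,\dots,k$. Their average shows that $\rho^k(f)\geq(\sum_lw_l)\log k$.
\end{example}

\begin{example}\label{ex:rate}
Let the groups be Hermitian matrices $Q^1,\dots,Q^q\succeq0$. Fix an index $l$, a matrix $\Sigma\succ0$ and matrices $H_1,\dots,H_q$. The rate of link $l$, with interference treated as noise, is
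\[
R(Q)=\log\det\bigg(I+H_lQ^lH_l^*\Big(\Sigma+\sum_{j\neq l}H_jQ^jH_j^*\Big)^{-1}\bigg).
\]
We show that $-R$ is $w$-scalable with $w_l=\rank H_l$ and $w_j=0$ for $j\neq l$.

Fix $Q$, and put $G_j=H_jQ^jH_j^*$ and $J(\lambda)=\Sigma+\sum_{j\neq l}\lambda_jG_j$. The case $G_l=0$ is trivial. Otherwise, after a common congruence, we may assume that $J(1,\dots,1)=I$ and $G_l=\diag(\Gamma,0)$, where $\Gamma=\diag(\gamma_1,\dots,\gamma_h)\succ0$ and $h\leq\rank H_l$. Let $J_0$ be the leading $h\times h$ block of $J(\lambda)$, and put $E=\Gamma^{-1/2}J_0\Gamma^{-1/2}$. The leading block of $J(\lambda)^{-1}$ dominates $J_0^{-1}$. Hence
\[
R(\lambda\circ Q)\geq\log\det(I+\lambda_lE^{-1})\geq\sum_{s=1}^h\log\left(1+\frac{\gamma_s\lambda_l}{J_{ss}(\lambda)}\right).
\]
The second inequality holds because $t\mapsto\log(1+\lambda_l/t)$ is convex and the eigenvalues of $E$ majorize its diagonal. Note also that $R(Q)=\sum_s\log(1+\gamma_s)$.

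Put $a_s=\gamma_s/(1+\gamma_s)$. Convexity gives $\log(1+\gamma_se^t)\geq\log(1+\gamma_s)+a_st$, the bound used in \cite{PE2009}. Applying $\log t\leq t-1$ to $J_{ss}(\lambda)$ and to $\lambda_l$, we obtain
\[
\log\left(1+\frac{\gamma_s\lambda_l}{J_{ss}(\lambda)}\right)\geq\log(1+\gamma_s)+\log\lambda_l-(1-a_s)(\lambda_l-1)-a_s\sum_{j\neq l}(G_j)_{ss}(\lambda_j-1).
\]
Summing over $s$ gives \eqref{eq:scalable} at $Q$ with weight $h$. This weight can be raised to $\rank H_l$ as in Proposition~\ref{prop:closure}.
\end{example}

\section{Bounding the Duality Gap by Local Ranks}\label{sec:gap}

Let $w^i=(w_{i1},\dots,w_{iq})$ be the weights of $f_i$, and put $w_l=\max_iw_{il}$. For a set $I$ of blocks, write $w_{Il}=(w_{il})_{i\in I}$. Recall that $\bar n=\min\{m,n\}$. The first estimate allows arbitrary linear constraints.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:primal} is feasible, each $f_i$ is lower semi-continuous, and $\dom f_i=\prod_lD_{il}$ with every $D_{il}$ compact and convex. If each $f_i$ is $w^i$-bounded, then
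\[
p-d\leq2\max_{|I|\leq m}\sum_{l=1}^q\sqrt{r_l}\,\norm{w_{Il}}\leq2\sum_{l=1}^qw_l\sqrt{r_l\bar n}.
\]
If instead each $f_i$ is $w^i$-elastic, the same bounds hold without the factor $2$.
\end{theorem}

The second estimate is the program in \eqref{eq:bt} with logarithmic nonconvexities and real $k_i$, solved separately for each group with its own local rank. For a nonnegative vector $u$, define
\[
B(u;r)=\max\Big\{\sum_iu_i\log k_i\ \Big|\ k_i\in\RR,\ k_i\geq1,\ \sum_i(k_i-1)\leq r\Big\}.
\]

\begin{theorem}\label{thm:packing}
Suppose that each $f_i$ is $w^i$-scalable, that $A_{il}x^{il}\geq0$ for all $x^i\in\dom f_i$ and all $l$, that $b>0$, and that $p>-\infty$. Then
\[
p-d\leq\max_{|I|\leq m}\sum_{l=1}^qB(w_{Il};r_l)\leq\sum_{l=1}^qw_l\,\bar n\log\left(1+\frac{r_l}{\bar n}\right)\leq\sum_{l=1}^qw_lr_l.
\]
\end{theorem}

Call a family of independent random points $X^i\in\dom f_i$ a \emph{mixture}. Taking expectations in the Lagrangian shows that
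\begin{equation}\label{eq:weak}
d\leq\sum_i\EE f_i(X^i)\quad\text{for every mixture with}\quad\sum_i\EE A_iX^i\leq b.
\end{equation}
Conversely, a bound on the gap follows once mixtures can be rounded.

\begin{lemma}\label{lem:reduction}
Assume the hypotheses of Theorem~\ref{thm:general} or Theorem~\ref{thm:packing}. Suppose that for every mixture with at most $m$ nonconstant members there is a point $x$ with
\[
\sum_iA_ix^i\leq\sum_i\EE A_iX^i,\qquad\sum_if_i(x^i)\leq\sum_i\EE f_i(X^i)+\Delta.
\]
Then $p-d\leq\Delta$.
\end{lemma}
\begin{proof}
Let $v(z)$ be the value of \eqref{eq:primal} with $b$ replaced by $z$. Put $C_i=\{(A_ix,f_i(x))\mid x\in\dom f_i\}$ and
\[
\hat v(z)=\inf\Big\{t\ \Big|\ (z',t)\in\conv\sum_iC_i,\ z'\leq z\Big\}.
\]
The function $\hat v$ is convex, and computing its conjugate gives $d=\hat v^{**}(b)$.

We use \cite[Corollary~4]{BT2016}: for each $(z',t)\in\conv\sum_iC_i$ there are points $(z^i,t_i)$, each a convex combination of $k_i\geq1$ points of $C_i$, with $\sum_ik_i\leq n+m$, $\sum_iz^i=z'$ and $\sum_it_i\leq t$. These combinations form a mixture with at most $m$ nonconstant members. The hypothesis therefore gives $v\leq\hat v+\Delta$ everywhere.

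In the setting of Theorem~\ref{thm:general}, compactness implies that $\hat v$ is bounded below and $v$ is lower semi-continuous \cite[Lemma~9]{BT2016}. Then $\hat v^{**}$ is the largest lower semi-continuous minorant of $\hat v$, so $v-\Delta\leq\hat v^{**}$.

In the setting of Theorem~\ref{thm:packing}, the domains are closed under positive scaling, so $\hat v(z)<+\infty$ for all $z>0$. Also $\hat v(b)\geq p-\Delta>-\infty$. A convex function that is finite at an interior point of its domain has a subgradient there. Hence $d=\hat v(b)\geq p-\Delta$.
\end{proof}

In both proofs below, we fix a mixture whose set $I$ of nonconstant members has size at most $m$, and we put $x^i=X^i$ for $i\notin I$. For $i\in I$ we adjust the sampled point group by group. The first inequality of Lemma~\ref{lem:reduction} will hold in every outcome, so it suffices to verify the second in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
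For each $l$, the vectors $A_{il}X^{il}$, $i\in I$, are independent and lie in a space of dimension $r_l$. Apply Corollary~\ref{cor:weighted} to them with weights $w_{Il}$.

In the bounded case, let $z^{il}$ be the points in \eqref{eq:hamming}. Keep $x^{il}=X^{il}$ if $z^{il}=A_{il}X^{il}$. Otherwise choose $x^{il}\in D_{il}$ with $A_{il}x^{il}=z^{il}$, which is possible because $D_{il}$ is convex. Then $\sum_iA_{il}x^{il}=\sum_i\EE A_{il}X^{il}$ for every $l$. Changing the groups one at a time, we find
\[
\EE\sum_{i\in I}\left(f_i(x^i)-f_i(X^i)\right)\leq\sum_l\EE\sum_{i\in I:\,x^{il}\neq X^{il}}w_{il}\leq2\sum_l\sqrt{r_l}\,\norm{w_{Il}}.
\]

In the elastic case, write the points $Y^i$ of Theorem~\ref{thm:mixture}(a) as $A_{il}y^{il}$ with $y^{il}\in D_{il}$, and put $x^{il}=\lambda_{il}X^{il}+(1-\lambda_{il})y^{il}$. The same equalities hold for the constraints. By \eqref{eq:logloss}, the expected increase of the objective is at most $\sum_l\sqrt{r_l}\norm{w_{Il}}$. Lemma~\ref{lem:reduction} completes the proof in both cases.
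\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
For each possible value of $X^i$, fix a vector $(\beta_{i1},\dots,\beta_{iq})$ as in \eqref{eq:scalable}. Consider one group $l$. If $w_{il}=0$ for all $i\in I$, put $\lambda_{il}=1$. Otherwise, by continuity, there is a $\tau>0$ such that the numbers $\kappa_i=\max\{1,w_{il}/\tau\}$ satisfy $\sum_{i\in I}\kappa_i=|I|+r_l$. Put
\[
\hat\beta_i=\frac{\beta_{il}+\tau\kappa_i-w_{il}}{\tau}\geq0.
\]
The pairs $(A_{il}X^{il},\hat\beta_i)$, $i\in I$, are independent, and they never vanish. Indeed, a vanishing pair would have $A_{il}X^{il}=0$, $\beta_{il}=0$ and $w_{il}>0$. We could then scale all other groups and blocks down until the constraints hold, and let the factor of this group tend to infinity. By \eqref{eq:scalable}, this would give $p=-\infty$.

Theorem~\ref{thm:mixture}(b) now gives factors $\lambda_{il}$ with $\sum_{i\in I}\lambda_{il}A_{il}X^{il}\leq\sum_{i\in I}\EE A_{il}X^{il}$, and the associated numbers $k_i$. Since $\tau\kappa_i\geq w_{il}$ and $\lambda-1-\log\lambda\geq0$,
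\begin{align*}
\EE\sum_{i\in I}\left(\beta_{il}(\lambda_{il}-1)-w_{il}\log\lambda_{il}\right)
&\leq\tau\sum_{i\in I}\EE\left[\hat\beta_i(\lambda_{il}-1)-\kappa_i\log\lambda_{il}\right]\\
&\leq\tau\sum_{i\in I}\left(\kappa_i-k_i+\kappa_i\log k_i\right)&&\text{by \eqref{eq:budget} and \eqref{eq:jensen}}\\
&\leq\tau\sum_{i\in I}\kappa_i\log\kappa_i&&\text{by maximizing over $k_i>0$}\\
&=\sum_{i\in I}w_{il}\log\kappa_i\leq B(w_{Il};r_l).
\end{align*}
Put $x^{il}=\lambda_{il}X^{il}$ for all $l$. By \eqref{eq:scalable}, the expected increase of the objective is at most $\sum_lB(w_{Il};r_l)$, and Lemma~\ref{lem:reduction} gives the first bound. The other two follow from the concavity of the logarithm and the fact that $t\log(1+r/t)$ increases to $r$ as $t\to\infty$.
\end{proof}

The integrals of Section~\ref{sec:lemma} are needed only for the analysis. In Theorem~\ref{thm:packing}, once the mixture has been sampled, the best factors for each group solve a convex program in at most $\bar n$ variables.

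We next show that both theorems have the right order.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $r\geq1$ and let $q$ be a multiple of $60$. There is a problem satisfying both sets of hypotheses of Theorem~\ref{thm:general}, with unit weights, local ranks $r$, $m=qr$ and $n=m/60$, for which $p-d\geq\frac3{256}\,q\sqrt{r\bar n}$.
\item Let $n$, $q$, the weights $w_{il}\geq0$ and the integers $r_l\geq1$ be arbitrary. There is a problem satisfying the hypotheses of Theorem~\ref{thm:packing}, with local ranks at most $r_l$ and some number $m$ of constraints, for which
\[
p-d\geq\frac13\sum_{l=1}^qB\left((w_{1l},\dots,w_{nl});r_l\right).
\]
For any positive integers $k_{il}$ with $\sum_i(k_{il}-1)\leq r_l-1$ for all $l$, there is also such a problem with $p-d\geq\sum_{i,l}w_{il}\log k_{il}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) First let $r=1$ and $q=60n$. Take a uniformly random $30n\times n$ sign matrix $W$, and fix $\varepsilon\in\{-1,1\}^n$. Each entry of $W\varepsilon$ has second moment $n$ and fourth moment at most $3n^2$. By the Paley-Zygmund inequality, its absolute value is at least $\sqrt n/2$ with probability at least $3/16$. By the Chernoff bound, the fraction of such entries is below $3/32$ with probability at most $e^{-90n/128}<2^{-n}$. Hence some $W$ satisfies $\norm{W\varepsilon}_1\geq3q\sqrt n/128$ for all $\varepsilon$.

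Stack $W$ on top of $-W$, and let $S_i$ be the set of rows with a positive entry in column $i$. Use the objectives $f_{S_i}$ of Example~\ref{ex:linear} and the constraints $\sum_ix^i_l\leq n/2$. Mixing the indicator vectors of $S_i$ and its complement equally gives $d\leq-qn/2$ by \eqref{eq:weak}.

For a feasible point, put $\varepsilon_i=1$ if the sum over $S_i$ attains the maximum in $f_{S_i}$, and $\varepsilon_i=-1$ otherwise. If row $l$ agrees with $\varepsilon$ in $K_l$ places, then group $l$ contributes at least $-\min\{K_l,n/2\}$ to the objective. Pairing each row with its negative, we get
\[
p\geq-\frac{qn}2+\frac12\min_\varepsilon\norm{W\varepsilon}_1\geq d+\frac3{256}\,q\sqrt n.
\]
For general $r$, take $r$ copies of this problem with disjoint blocks and separate constraints. Their gaps add.

(b) We may treat each group separately, add the resulting objectives within each block, and keep separate constraints. So let $q=1$ and drop the index $l$. Blocks with $w_i=0$ are given $f_i=0$ and $A_i=0$ and are ignored, and we may assume that some $w_i>0$.

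Given integers $k_i$, take $f_i(x^i)=-w_i\log\max_sx^i_s$ on $\RR^{k_i}_+$, with the constraints
\[
\sum_iw_ix^i_{s_i}\leq\sum_iw_i\qquad\text{for all choices of }s_i\in\{1,\dots,k_i\}.
\]
The constraint rows are the vertices of a product of simplices, so their rank is at most $1+\sum_i(k_i-1)$. The constraints say that $\sum_iw_i\max_sx^i_s\leq\sum_iw_i$, which gives $p=0$. Let $X^i$ be $k_i$ times a uniformly random coordinate vector. Then \eqref{eq:weak} gives $d\leq-\sum_iw_i\log k_i$, which proves the second claim.

For the first claim, suppose that $r\geq2$. Let $\ell$ be the piecewise linear interpolation of the logarithm at the positive integers. We have $\ell(k)=(k-1)\log2$ on $[1,2]$ and $\ell(k)\geq\log k-1/32$ for $k\geq2$, so $\ell(k)\geq\frac23\log k$ for all $k\geq1$. If $k^*$ attains $B(w;r)$, the numbers $k_i=(1+k^*_i)/2$ satisfy $\sum_i(k_i-1)\leq r-1$. By the concavity of $\ell$, they also satisfy $\sum_iw_i\ell(k_i)\geq B(w;r)/3$. Under the integer budget $r-1$, the maximum of $\sum_iw_i\ell(k_i)$ is attained at integers, by the greedy choice of slopes. The second claim now applies.

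Finally, let $r=1$, so that $B(w;1)\leq\max_iw_i$. In a block of largest weight take $f_i(x)=\min\{0,-w_i\log x\}$ on $\RR_+$ with the constraint $x\leq1$, and let all other blocks be trivial. Then $p=0$. Choosing $x=e$ with probability $1/e$ and $x=0$ otherwise gives $d\leq-w_i/e$.
\end{proof}

In the problems of part (a), the right side of \eqref{eq:bt} is at least $qn/4$. It exceeds the true gap by a factor of order at least $\sqrt{m/r}$.

\section{Applications}\label{sec:applications}

\subsection{Single-Path Routing under Changing Traffic}

Congestion control usually reacts much faster than routing, so one choice of paths must serve many states of the network. Consider $N$ users, $L$ links and $q$ states. State $l$ has probability $\mu_l$ and a vector $c^l>0$ of link capacities. In this state user $i$ has a priority $u_{il}\in[0,1]$, where $u_{il}=0$ means that the user is idle. The paths available to user $i$ are the columns of a zero-one matrix $R^i$, none of which is zero. If each user keeps one path but adapts its rate to the state, proportional fairness leads to the problem
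\begin{equation}\label{eq:routing}
\begin{split}
\max\quad&\sum_{i=1}^N\max_s\sum_{l=1}^q\mu_lu_{il}\log x^{il}_s\\
\st\quad&\sum_{i=1}^NR^ix^{il}\leq c^l,\quad x^{il}\geq0,\qquad l=1,\dots,q,
\end{split}
\end{equation}
in which terms with coefficient zero are omitted.

There are $m=qL$ coupling constraints, but every local rank is at most $L$. By Example~\ref{ex:log}, the weights are $w_{il}=\mu_lu_{il}\leq\mu_l$. Theorem~\ref{thm:packing} bounds the duality gap by
\begin{equation}\label{eq:routingbound}
\bar n\log\left(1+\frac L{\bar n}\right)\leq L,\qquad\bar n=\min\{N,qL\}.
\end{equation}
For one state and unit priorities, this is exactly the bound of \cite{BT2016}. With many states the two approaches differ. If $qL\geq N$, the priorities are one, and every user has at least two paths, then the right side of \eqref{eq:bt} is at least $N\log2$. The bound \eqref{eq:routingbound} stays below $L$ for any numbers of users and states.

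The result also limits the benefit of multipath routing. Suppose that user $i$ splits its traffic in proportions $\alpha_{is}$ that do not depend on the state. Assigning all its traffic to path $s$ with probability $\alpha_{is}$ gives a mixture with the same utility and the same expected loads. By \eqref{eq:weak}, splitting in fixed proportions gains at most \eqref{eq:routingbound} over the best single paths.

\subsection{Spectrum Management with General Power Constraints}

Let $L$ users, possibly with several antennas, share $N$ tones. User $l$ transmits on tone $i$ with covariance $Q^{il}\succeq0$. It obtains a rate $R_{il}(Q^i)$ of the form in Example~\ref{ex:rate}, with arbitrary channel matrices and positive definite noise. Given priorities $u_l>0$, consider
\begin{equation}\label{eq:dsm}
\begin{split}
\max\quad&\frac1N\sum_{i=1}^N\sum_{l=1}^Lu_lR_{il}(Q^i)\\
\st\quad&\sum_{i=1}^N\sum_{l=1}^L\tr(P_{jil}Q^{il})\leq b_j,\qquad j=1,\dots,m,
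\end{split}
\end{equation}
where $P_{jil}\succeq0$ and $b_j>0$, and assume that the optimal value is finite. The constraints can express power budgets for users, antennas or cells, as well as limits on the interference at protected receivers.

Yu and Lui \cite{YL2006} showed that the gap of such problems vanishes as the number of tones grows, and Luo and Zhang \cite{LZ2009} obtained the rate $O(1/\sqrt N)$. For single antennas, unit crosstalk gains and priorities, and one budget per user, the bound in \cite{BT2016} is $(L/N)\log(2/\sigma)$ when $N\geq L$. Here $\sigma$ is the smallest noise power after budgets and noises have been scaled to be at most one.

Take the tones as blocks and the users as groups. Suppose that the direct channels of user $l$ have rank at most $M_l$ and that this user appears in $m_l$ constraints, so that $r_l\leq m_l$. By Example~\ref{ex:rate} and Proposition~\ref{prop:closure}, the negated objective of each tone is scalable with weights $u_lM_l/N$. Theorem~\ref{thm:packing} bounds the duality gap of \eqref{eq:dsm} by
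\begin{equation}\label{eq:dsmbound}
\frac1N\sum_{l=1}^Lu_lM_lm_l.
\end{equation}
This is a weighted count of the incidences between users and constraints. It does not depend on the crosstalk, the noise, the budgets or the entries of the matrices $P_{jil}$.

Now suppose that spectral masks $\tr Q^{il}\leq s_{il}$ are included in the domains. Scaling up is then no longer allowed, and we use Theorem~\ref{thm:general}. Replace the negated objective $f_i$ by the continuous function
\[
\tilde f_i(Q)=\min\{f_i(\tilde Q)\mid0\preceq\tilde Q^l\preceq Q^l\text{ for all }l\}.
\]
This changes neither the primal nor the dual value, since the constraints are monotone. If $\tilde Q$ attains the minimum, then $\lambda_l\tilde Q^l\preceq\lambda_lQ^l+(1-\lambda_l)Y^l$ for all $Y^l\succeq0$ and $\lambda_l\in(0,1]$. Applying \eqref{eq:scalable} at $\tilde Q$ shows that $\tilde f_i$ is elastic with the same weights. With masks, the gap is therefore at most
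\[
\frac{\sqrt{\min\{m,N\}}}N\sum_{l=1}^Lu_lM_l\sqrt{m_l}.
\]

\section{Extension to Nonlinear Constraints}\label{sec:nonlinear}

Replace the constraints of \eqref{eq:primal} by
\[
\sum_{i=1}^n\sum_{l=1}^qg_{il}(x^{il})\leq b,
\]
and let $r_l$ be the dimension of the span of all values of $g_{1l},\dots,g_{nl}$. The results of Section~\ref{sec:lemma} apply to the vectors $g_{il}(X^{il})$ without change. Linearity was needed only to realize the adjusted vectors by actual decisions, and weaker assumptions suffice for this.

First, the $w$-bounded case of Theorem~\ref{thm:general} holds if each $D_{il}$ is compact, each $g_{il}$ is continuous, and each set $g_{il}(D_{il})+\RR^m_+$ is convex. The last condition is of the kind used by Bertsekas and Sandell \cite{BS1982}. It holds for convex functions on convex sets, but it requires neither to be convex. It provides a point $x^{il}\in D_{il}$ with $g_{il}(x^{il})\leq z^{il}$ for every $z^{il}\in\conv g_{il}(D_{il})$, which is all that the rounding uses. The value function in Lemma~\ref{lem:reduction} is still lower semi-continuous by compactness.

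Second, Theorem~\ref{thm:packing} holds if $g_{il}\geq0$ and $g_{il}(\lambda x)=\lambda g_{il}(x)$ for $\lambda>0$. Its proof uses no other property of the maps $A_{il}$, so convexity of $g_{il}$ is again unnecessary.

\section{Conclusion}

The budget $\sum_ik_i\leq n+r$ of the refined Shapley-Folkman lemma has a counterpart for every independent mixture. Because no special mixture is required, a single sample can be adjusted separately in many linear images, each at a cost set by its own dimension. This replaces the number of constraints in the duality gap by its geometric mean with the local rank in Theorem~\ref{thm:general}, and by the local rank alone for the scalable packing problems of Theorem~\ref{thm:packing}. We have not determined the best constants. By Proposition~\ref{prop:lower}(b) with $k_i=2$ and $n=r-1$, the smallest $c$ for which $p-d\leq c\sum_lw_lr_l$ holds in Theorem~\ref{thm:packing} lies between $\log2$ and $1$.

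\end{document}
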